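# Saturating Bipartite Product-Form Networks and Approximating the Permanent in Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider product-form networks whose states are the matchings of a weighted bipartite graph with $n$ nodes on each side, and in which an operator sets one parameter per node. Assuming that a perfect matching exists, we give a centralized randomized algorithm that finds, in time $\tilde O(n^{8/3})$, parameters under which all nodes are simultaneously busy at least half of the time. From there, the permanent of the weight matrix can be estimated within a factor $1\pm\varepsilon$ in time $\tilde O(n^2/\varepsilon^2)$. This gives an approximation scheme for the permanent of every nonnegative matrix with running time $\tilde O(n^{8/3}+n^2/\varepsilon^2)$. The best previous bound known to us is $\tilde O(n^3)$ for fixed $\varepsilon$. Running times count real arithmetic operations, up to logarithmic factors.

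## I. Introduction

Switches, loss systems and wireless networks often have a stationary distribution of product form, with a normalization constant that is hard to compute. Sanders, Borst and van Leeuwaarden [1], extending work of Jiang and Walrand [2], showed that an operator can control such a network without knowing this constant. Every target inside a polytope, the achievable region, is attained by finite parameters, and an online algorithm finds them. They left two questions open: what can be achieved with bounded parameters, and how the speed of convergence is related to mixing times.

In this paper we take up both questions for networks whose states are the matchings of a bipartite graph. Our target is *saturation*, meaning that all nodes are busy. We then reverse the logic of [1] and use tuning to compute the normalization constant. For a saturated network, this constant is the permanent of the weight matrix.

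Computing the permanent exactly is #P-hard [3]. Following Jerrum and Sinclair [4], Jerrum, Sinclair and Vigoda [5] gave a fully polynomial randomized approximation scheme for nonnegative matrices. For fixed accuracy, its running time was reduced to $\tilde O(n^7)$ in [6], further in [7], and to $\tilde O(n^3)$ by Chen, Guo, Vigoda and Yang [8]. These algorithms learn weights for unmatched nodes along a cooling schedule. We obtain $\tilde O(n^{8/3}+n^2/\varepsilon^2)$ arithmetic operations, which to our knowledge is the first subcubic bound.

The saving comes from a tradeoff between rates and idleness. Rates of order $s^2$ suffice to keep all but $O(n/s)$ nodes busy. A network tuned in this way, and run with preemption, produces a fresh sample every $\tilde O(ns)$ transitions. About $n/s$ samples suffice to pass from scale $s$ to scale $s/2$, so every scale costs $\tilde O(n^2)$. To find the initial saturating parameters, we combine a global stochastic gradient method with a local online rule. Balancing their costs gives the exponent $8/3$.

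In related work, Kudria, Luo and Majid [9] and Dong and Jain [10] obtain coarser, deterministic approximations of the permanent by optimizing matching partition functions with bounded rates. Our Proposition 1 is essentially known from [9], and our objective (7) is a penalized version of theirs. The correlation inequalities that we use go back to Heilmann and Lieb [11], and preemptive moves to [4] and [12]. Our mixing estimates use the Bochner method of [13]. See [14], [15] for recent related bounds; we do not claim the spectral gap alone as new. The observation that idle probabilities can be estimated faster than the spectral gap suggests is due to [7]. The gradient method is adapted from Lan [16].

The paper has two parts. In §II we describe the model, state the results, and study what bounded rates can achieve. In §III we describe the algorithm and bound its running time. Two lemmas are proved in the appendix.

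## II. Achievable region

Scalar functions act on vectors element-wise, and $C$ denotes an absolute constant that may change from line to line. Real arithmetic, exponentials, logarithms, rounding and drawing a uniform random number have unit cost. Nonzero input weights lie in $[e^{-\omega},e^{\omega}]$, where $\omega\ge2$. The notation $\tilde O$ hides powers of $\ln(n\omega/\varepsilon)$, with $\varepsilon=1$ if no accuracy is specified.

### A. Model description

Let $G$ be a bipartite graph with sides $U$ and $V$ of $n$ nodes each and link set $E$. We assume that $G$ has a perfect matching. A state of the network is a matching $M$, the set of active links. Given rates $\lambda\in(0,\infty)^E$, put
$$
\pi_\lambda(M)=\frac{\lambda(M)}{Z(\lambda)},\qquad \lambda(M)=\prod_{e\in M}\lambda_e,\qquad Z(\lambda)=\sum_M\lambda(M). \tag{1}
$$
This is the stationary distribution of a CSMA network in which links interfere when they share a node.

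It is also the reversible distribution of the following *preemptive network*. Each active link ends at rate 1. Each idle node $u\in U$ activates link $uv$ at rate $\lambda_{uv}$, and thereby ends the current link of $v$ if there is one.

Let $X_i$ indicate that node $i$ is idle. We write
$$
h_i=\mathbb E X_i,\qquad p_e=\mathbb P[e\in M],\qquad D=\sum_{u\in U}h_u=\sum_{v\in V}h_v,
$$
$$
\Lambda_i=\sum_{e\ni i}\lambda_e,\qquad \Lambda_{\max}=\max_i\Lambda_i,\qquad |\lambda|=\sum_e\lambda_e .
$$
The permanent $\operatorname{per}\lambda$ is the total weight of the perfect matchings. We measure the distance from saturation by
$$
\Psi(\lambda)=\ln Z(\lambda)-\ln\operatorname{per}\lambda=-\ln\mathbb P[M\text{ is perfect}].
$$

The operator sets a parameter $r_i$ at each node, which changes the rates into $\lambda^r_{uv}=\lambda_{uv}e^{r_u+r_v}$. It follows from (1) that
$$
\operatorname{per}\lambda^r=e^{\sum_i r_i}\operatorname{per}\lambda,\qquad
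\pi_{\lambda^r}\propto\pi_\lambda e^{-r\cdot X},\qquad
\Psi(\lambda^r)=\Psi(\lambda)+\ln\mathbb E_\lambda e^{-r\cdot X}. \tag{2}
$$

### B. Achieving saturation

Fix weights $W\in(0,\infty)^E$. The family $\pi_{W^r}$ has the product form of [1], and the performance measures that it controls are the busy probabilities $1-h_i$. Saturation is a vertex of the closure of the achievable region, so finite parameters can only approach it.

**Theorem 1.** *There is a randomized algorithm that, given $W$, runs in time $\tilde O(n^{8/3})$ and with probability at least $3/4$ returns $r$ such that*
$$
\pi_{W^r}(M\text{ is perfect})\ge\tfrac12\qquad\text{and}\qquad\Lambda_{\max}(W^r)\le(200n)^2 .
$$

**Theorem 2.** *There is a randomized algorithm that, given a nonnegative $n\times n$ matrix $W$ and $\varepsilon\in(0,1)$, runs in time $\tilde O(n^{8/3}+n^2/\varepsilon^2)$ and with probability at least $3/4$ returns a number within a factor $1\pm\varepsilon$ of $\operatorname{per}W$.*

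### C. Examples

*1) One common parameter.* Let $W_{ii}=1$ and $W_{i,i+1}=2$, with no other links, and suppose that the operator can only multiply all rates by a common factor $t$. The unique perfect matching has weight $t^n$, while the links $(i,i+1)$ form a matching of weight $(2t)^{n-1}$. Saturation with probability $1/2$ thus needs $t\ge2^{n-1}$. With one parameter per node, Theorem 1 brings the rates down to $O(n^2)$.

*2) A ring.* Let $G$ be a cycle of length $2n\ge4$ with unit weights. Both $\Psi$ and $\Lambda_{\max}$ are convex in $r$, so by symmetry it is optimal to give all links one rate $t$. There are two perfect matchings and $n^2$ matchings of size $n-1$. Saturation with probability $1/2$ thus needs $\Lambda_{\max}=2t\ge n^2$. The rate bound in Theorem 1 therefore has the best possible order.

### D. Bounded rates

**Lemma 1.** *For all rates $\lambda$:*

(i) *For $i\ne j$, $\operatorname{Cov}(X_i,X_j)$ is nonpositive if $i,j$ are on the same side, and nonnegative otherwise. Moreover,*
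$$
\lambda_{uv}h_uh_v\le p_{uv},\qquad \sum_{j\ne i}|\operatorname{Cov}(X_i,X_j)|=\operatorname{Var}X_i. \tag{3}
$$

(ii) $D\le\Psi$.

(iii) $h_i\ge1/(1+\Lambda_i)$.

*Proof.* (i) For independent samples $M,M'$ we have $2\operatorname{Cov}(X_i,X_j)=\mathbb E(X_i-X_i')(X_j-X_j')$. The product vanishes unless $i$ and $j$ are ends of paths in $M\triangle M'$. Exchanging $M$ and $M'$ along one path preserves the weight, so pairs in which $i$ and $j$ lie on different paths cancel. If they are the ends of one path, the product is $-1$ for even length and $+1$ for odd length. This gives the signs. Now (3) follows from $p_{uv}=\lambda_{uv}\mathbb EX_uX_v$ and $\sum_UX_u=\sum_VX_v$.

(ii) Let $D(t)$ be the value of $D$ at rates $e^t\lambda$. By (i), $D'(t)=-\operatorname{Var}\sum_UX_u\ge-D(t)$. Also $\frac{d}{dt}\Psi(e^t\lambda)=-D(t)$ and $\Psi(e^t\lambda)\to0$. Hence $\Psi(\lambda)=\int_0^\infty D(t)\,dt\ge D(0)$.

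(iii) In terms of subgraphs, $Z_G=Z_{G-i}+\sum_j\lambda_{ij}Z_{G-i-j}\le(1+\Lambda_i)Z_{G-i}$. ∎

**Lemma 2.** *Let $\|r\|_\infty\le\eta$, $h=h(\lambda)$ and $\varphi(t)=\Psi(\lambda^{tr})$. Then for all real $t$:*

(i) *$e^{-2\eta|t|}h_i\le h_i(\lambda^{tr})\le e^{2\eta|t|}h_i$. If $r_i=-\eta$, then $h_i(\lambda^r)\ge h_i$.*

(ii) *$\varphi'(t)=-r\cdot h(\lambda^{tr})$ and $0\le\varphi''(t)\le2e^{2\eta|t|}\sum_ir_i^2h_i$.*

(iii) *The norm of $\pi_\lambda/\pi_{\lambda^r}$ in $L^2(\pi_{\lambda^r})$ is at most $\exp(e^{2\eta}\sum_ir_i^2h_i)$.*

*Proof.* By (2), the derivative of $h_i(\lambda^{tr})$ is $-\operatorname{Cov}(X_i,r\cdot X)$, taken at rates $\lambda^{tr}$. By (3), it is at most $2\eta h_i(\lambda^{tr})$ in absolute value, and nonnegative if $r_i=-\eta$. This proves (i).

Next, (3) gives $\varphi''(t)=\operatorname{Var}(r\cdot X)\le2\sum_ir_i^2\operatorname{Var}X_i$, which with (2) and (i) proves (ii).

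The square of the norm in (iii) is $\mathbb E_\lambda e^{r\cdot X}\,\mathbb E_\lambda e^{-r\cdot X}=e^{\varphi(-1)-2\varphi(0)+\varphi(1)}$, so (iii) follows from (ii). ∎

By (3), large rates only occur next to nodes that are rarely idle. Lowering the parameters of those nodes costs little.

**Lemma 3.** *Let $s>0$ and $\Lambda_{\max}(\lambda)\le8s^2$. Let $S$ be a set of nodes with $h_i\le2/s$ on $S$ and $h_i\ge1/s$ outside $S$, and put $\rho=-(\ln8)\mathbf 1_S$. Then*
$$
\Lambda_{\max}(\lambda^\rho)\le2s^2,\qquad \Psi(\lambda^{t\rho})\le\Psi(\lambda)+Cn/s\quad(0\le t\le1).
$$

*Proof.* The rate of a link that meets $S$ shrinks by a factor of at least 8. Every other link has $\lambda_e\le s^2p_e$ by (3). Since $\sum_{e\ni i}p_e\le1$, we get $\Lambda_i(\lambda^\rho)\le\Lambda_i/8+s^2\le2s^2$. By Lemma 2, the derivative of $\Psi(\lambda^{t\rho})$ is at most $64(\ln8)\sum_Sh_i\le Cn/s$. ∎

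**Proposition 1** (cf. [9]). *For every $s>0$ there is an $r$ with $\Lambda_{\max}(W^r)\le2s^2$ and $\Psi(W^r)\le Cn/s$.*

*Proof.* Start from a constant vector $r$ so large that $\Psi\le n/s$. Choose $k\ge0$ with $\Lambda_{\max}\le8(2^ks)^2$, and apply Lemma 3 at the scales $2^ks,2^{k-1}s,\dots,s$. The bounds on the increments of $\Psi$ form a geometric series. ∎

## III. Algorithm

### A. Description

The algorithm simulates the preemptive network. It keeps a *spare* matching, whose distribution is meant to be $\pi_\lambda$ for the current rates. Let $\zeta$ be a sufficiently small inverse polynomial in $2n/\varepsilon$. There are three basic operations.

- **Copy.** Run the network from the spare for time $\ln(2n^3/\zeta)$. Return the final state and keep the old spare.
- **Move.** After a change of rates, let $K$ be such that the law of the spare has a density of norm at most $e^K$ in $L^2(\pi_\lambda)$. Run the network for time $K+\ln(1/\zeta)$ and make the final state the spare. The values of $K$ are given in §III-C.
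- **Measure.** From each of $O(\ln(n/\zeta))$ copies, run the network for time 800. For $u\in U$, let $\hat h_u$ be the median of its idle fractions in these runs. Repeat with the roles of $U$ and $V$ exchanged, which does not change $\pi_\lambda$.

We also need an estimator of $p$. For a matching $M$ and $v\in V$, let the set of *options* $I_v(M)$ consist of a symbol $0$, for being idle, and the neighbours of $v$ that are not matched to another node. Put $\lambda_{0v}=1$ and
$$
\sigma_v(M)=\sum_{i\in I_v(M)}\lambda_{iv},\qquad \hat p_{uv}(M)=\frac{\lambda_{uv}\mathbf 1[u\in I_v(M)]}{\sigma_v(M)}. \tag{4}
$$

**Phase 1: coarse tuning.** Let $w=\ln W$, $B=2\ln(2n)$ and $\mathcal Y=[-B,B]^E$. Let $\mathcal P$ be the set of doubly stochastic matrices supported on $E$, and put
$$
m(y)=\max_{P\in\mathcal P}\langle w-y,P\rangle,\qquad \|y\|_\lambda^2=\sum_e\lambda_ey_e^2 .
$$
Start with the empty spare and with $x_e=z_e=-\ln n$ for all $e$. There is one stage for each $\delta=1,\frac12,\frac14,\dots$, ending with the first $\delta\le1/n$. In a stage, put $\alpha=\sqrt\delta/(24B^{3/2})$ and repeat the following $\lceil12/\alpha\rceil$ times.

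1. Put $q=(1-\alpha)x+\alpha z$ and Move to the rates $\lambda=e^q$.
2. Let $g$ be $\delta\lambda$ plus the average of $\hat p$ over $\lceil1/\alpha\rceil$ copies.
3. Replace $z$ and $x$ by
$$
z^+=\arg\min_{y\in\mathcal Y}\big\{\langle g,y\rangle+m(y)+4\alpha\|y-z\|_\lambda^2\big\},\qquad x^+=(1-\alpha)x+\alpha z^+ . \tag{5}
$$

After the last stage, solve the dual of an assignment problem to find $r$ with
$$
W^r\le e^x,\qquad -\sum_ir_i\le m(x)+1. \tag{6}
$$
Finally, simultaneously lower each $r_i$ by $\max\{0,\ln(\Lambda_i(W^r)/n)\}$.

**Phase 2: online tuning.** Reset the spare to the empty matching and Move to $W^r$. Repeat the following.

1. Measure, and put $\hat H=\sum_i\hat h_i$. Stop if $\hat H\le0.9$.
2. Put $\eta=1/(10\hat H)$. Raise $r_i$ by $\eta$ if $\hat h_i>1/(100n)$, and lower it by $\eta$ otherwise. Move to the new rates.

**Phase 3: estimation.** Let $\hat\theta$ be the fraction of perfect matchings among $\lceil C/\varepsilon^2\rceil$ copies. Let $s_0$ be the least power of two that is at least $100n$. Perform one round for each $s=s_0,s_0/2,\dots,1$, followed by $\lceil\log_{64}(20n/\varepsilon)\rceil$ more rounds with $s=1$. Write $J$ for the number of rounds. A round that starts at rates $\lambda$ is as follows.

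1. Measure, and put $S=\{i:\hat h_i\le1.5/s\}$, $\rho=-(\ln8)\mathbf 1_S$ and $k=\lceil CJn/(s\varepsilon^2)\rceil$.
2. For $j=0,\dots,k-1$, take a copy $M$ at rates $\lambda^{j\rho/k}$, record $Y=e^{-\rho\cdot X(M)/k}$, and Move to $\lambda^{(j+1)\rho/k}$.

With $r$ the final parameters, return $\hat\theta\,e^{-\sum_ir_i}/\prod Y$, where the product is over all recorded values.

### B. Conditions for convergence

The conditions in [1] require observation periods that grow, to keep up with a deteriorating mixing time. For the preemptive network, the following bounds hold uniformly in the rates. They are proved in Appendix A.

**Lemma 4.** *Let $-\mathcal L$ be the generator of the preemptive network, with arbitrary rates $\lambda$.*

(i) *Every nonzero eigenvalue of $\mathcal L$ is at least 1, and $\operatorname{tr}e^{-t\mathcal L}\le1+2n^3e^{-t}$ for $t\ge\ln(2n^3)$.*

(ii) *In stationarity, the fraction of $[0,T]$ during which $u\in U$ is idle has variance at most $2h_u^2/T$.*

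(iii) *$\operatorname{Var}\big(\sum_{e\in M}b_e\big)\le\|b\|_\lambda^2$ for all $b\in\mathbb R^E$.*

The next lemma, proved in Appendix B, bounds the cost of (5).

**Lemma 5.** *For every fixed $c$, a point of $\mathcal Y$ within $(2n)^{-c}$ of $z^+$ in each coordinate can be computed with high probability in time $\tilde O(n^{2+o(1)})$.*

*1) Accuracy of the operations.* By the spectral gap, Move ends within total variation distance $\zeta$ of $\pi_\lambda$. In stationarity, the $\chi^2$-divergence of $(M(0),M(t))$ from $\pi_\lambda\otimes\pi_\lambda$ equals $\operatorname{tr}e^{-2t\mathcal L}-1$. So the spare and the output of Copy are within distance $\zeta$ of two independent samples. By Lemma 4(ii) and Chebyshev's inequality, each idle fraction in Measure has relative error at most $0.1$ with probability at least $3/4$. Given independent copies, the medians therefore satisfy $0.9h_i\le\hat h_i\le1.1h_i$ for all $i$, except with probability $\zeta$.

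We analyse an *ideal run*. In it, Copy and Move have exactly their intended laws, an inaccurate $\hat h$ is replaced by $h$, and the computations of Lemma 5 succeed. Decisions use the returned copies and the runs made from them, but never the spare. Hence, given everything observed so far, the spare has its intended law. The real and ideal runs can be coupled to agree, except with probability $\zeta$ per operation and the failure probability in Lemma 5.

*2) Cost of the operations.* We store the partial sums of each node's rates, which takes time $O(n^2)$, and keep the idle nodes in a binary tree weighted by $\Lambda_u$. A run then takes time $O(n)$ to initialize and $O(\ln 2n)$ per transition.

The transition rate is at most $n+\sum_U\Lambda_uX_u\le n+|\lambda|$. By Lemma 1(i), its norm in $L^2(\pi_\lambda)$ is at most
$$
R(\lambda)=n+\Lambda_{\max}+\sum_i\Lambda_ih_i .
$$
The norm of the density does not increase during a run. By Cauchy–Schwarz, therefore, Copy, Measure, and Move with $K=O(1)$ each take expected time $\tilde O(R(\lambda))$.

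*3) Guarantees for the phases.* The following statements concern the ideal run.

**Proposition 2.** *Phase 1 takes expected time $\tilde O(n^{8/3})$. Its output $\lambda=W^r$ satisfies $\Lambda_{\max}\le n$, $\mathbb E\Psi=\tilde O(n^{2/3})$ and $\mathbb E|\lambda|=\tilde O(n^{5/3})$. Moreover, $\Psi$ is always bounded by a fixed polynomial in $n$.*

**Proposition 3.** *Started from rates $\lambda$ with $\Lambda_{\max}\le n$, Phase 2 stops after at most $14\Psi(\lambda)$ updates, in expected time $\tilde O(n|\lambda|+n^2(1+\Psi(\lambda)))$. Its output satisfies both bounds of Theorem 1.*

**Proposition 4.** *Started from rates that satisfy the bounds of Theorem 1, with a stationary spare, Phase 3 takes expected time $\tilde O(n^2/\varepsilon^2)$. With probability at least $9/10$, its output is within a factor $1\pm\varepsilon$ of $\operatorname{per}W$.*

### C. Convergence proof

#### 1) Proof of Proposition 2

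*The objective.* Fix a stage, so that $1/(2n)<\delta\le1$. On $\mathcal Y$ define the convex functions
$$
f(y)=\ln Z(e^y)+\delta|e^y|,\qquad F(y)=f(y)+m(y)-\ln\operatorname{per}W. \tag{7}
$$
Since $\operatorname{per}W\le e^{m(y)}\operatorname{per}e^y$, we have
$$
F(y)\ge\Psi(e^y)+\delta|e^y|. \tag{8}
$$
Also $\nabla f=p+\delta e^y$, and $\nabla^2f\preceq2\operatorname{diag}(e^y)$ by Lemma 4(iii).

Take $r$ from Proposition 1 with $s=\delta^{-1/3}$, and put $y^*=\max\{\ln W^r,-B\}\in\mathcal Y$. Then $m(y^*)\le-\sum_ir_i$. The truncation adds at most 1 to the sum of the rates. It therefore adds at most 1 to $\ln Z$, because $\partial\ln Z/\partial\lambda_e\le1$. Thus
$$
F(y^*)\le Cn/s+1+\delta(2ns^2+1)\le Cn\delta^{1/3}. \tag{9}
$$

*The noise.* Given the links of $M$ not incident to $v$, the probability that $uv\in M$ is $\hat p_{uv}$, and the probability that $v$ is idle is $1/\sigma_v$. So $\hat p$ is unbiased, and
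$$
\mathbb E\sum_e\frac{\hat p_e^2}{\lambda_e}\le\sum_{v\in V}\mathbb E\frac1{\sigma_v}=D(\lambda).
$$
Given the past, the error $\xi=\nabla f(q)-g$ therefore has mean zero and satisfies
$$
\mathbb E\sum_e\xi_e^2/\lambda_e\le\alpha D(\lambda). \tag{10}
$$

*One iteration.* Write $\Delta=z^+-z$, so that $x^+-q=\alpha\Delta$. Both $x$ and $x^+$ are within $2\alpha B\le\ln2$ of $q$ in each coordinate. Hence
$$
f(x^+)\le f(q)+\langle\nabla f(q),x^+-q\rangle+2\alpha^2\|\Delta\|_\lambda^2 .
$$
Substituting $x^+=(1-\alpha)x+\alpha z^+$ and using the convexity of $f$ and $m$ gives
$$
F(x^+)\le(1-\alpha)F(x)+\alpha F(y^*)+\alpha\big[\langle g+\xi,z^+-y^*\rangle+m(z^+)-m(y^*)\big]+2\alpha^2\|\Delta\|_\lambda^2 .
$$
Strong convexity in (5) gives
$$
\langle g,z^+-y^*\rangle+m(z^+)-m(y^*)\le4\alpha\big(\|y^*-z\|_\lambda^2-\|y^*-z^+\|_\lambda^2-\|\Delta\|_\lambda^2\big).
$$
The term $\langle\xi,z-y^*\rangle$ has mean zero, and $\alpha\langle\xi,\Delta\rangle\le2\alpha^2\|\Delta\|_\lambda^2+\frac18\sum_e\xi_e^2/\lambda_e$. Together with (10), we obtain, given the past,
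$$
\mathbb E\big[F(x^+)+4\alpha^2\|y^*-z^+\|_\lambda^2\big]\le(1-\alpha)F(x)+4\alpha^2\|y^*-z\|_\lambda^2+\alpha F(y^*)+\tfrac\alpha8D(\lambda). \tag{11}
$$

Define $\Phi=F(x)+4\alpha^2\|y^*-z\|_{e^x}^2$, and let $\Phi^+$ be its value after the iteration. By (8) and the choice of $\alpha$, we have $F(x)\le\Phi\le2F(x)$.

Furthermore, $\|\lambda-e^x\|_1\le3\alpha B|e^x|$ and $\|\lambda-e^{x^+}\|_1\le6\alpha B|e^x|$. Replacing the norms in (11) by those in $\Phi^+$ and $\Phi$ thus costs at most
$$
4\alpha^2(2B)^2\cdot9\alpha B|e^x|=\tfrac\alpha4\delta|e^x|\le\tfrac\alpha4F(x).
$$
The function $y\mapsto\Psi(e^y)$ is $2n$-Lipschitz in the maximum norm. So by Lemma 1(ii) and (8),
$$
D(\lambda)\le F(x)+4\alpha Bn\le F(x)+n\delta^{1/3}. \tag{12}
$$
Combining these bounds with (9) yields
$$
\mathbb E\Phi^+\le\Phi-\tfrac\alpha2F(x)+C\alpha n\delta^{1/3}\le(1-\tfrac\alpha4)\Phi+C\alpha n\delta^{1/3}.
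$$
The Lipschitz constant of $\Phi$ on $\mathcal Y^2$ is polynomial in $n$. The inequality therefore survives the approximation in Lemma 5 when $c$ is large enough.

*All stages.* After $t$ iterations of a stage,
$$
\mathbb EF(x_t)\le2e^{-\alpha t/4}\,\mathbb EF(x_0)+Cn\delta^{1/3}.
$$
At the end of the stage the first coefficient is below $1/10$, and halving $\delta$ does not increase $F$. Initially $F\le2n+n\ln n$, because $\ln Z\le|\lambda|\le n$ and $m(0)\le\ln\operatorname{per}W$. By induction,
$$
\mathbb EF(x)\le CBn\delta^{1/3}\quad\text{throughout every stage.} \tag{13}
$$

*Running time.* A stage has $\tilde O(\delta^{-1/2})$ iterations and uses $\tilde O(1/\delta)$ copies. There are three costs.

- The steps (5) and the updates of the rate tables take time $\tilde O(n^{5/2+o(1)})$.
- Consecutive points $q$ differ by $O(\alpha B)$ in each coordinate, so Move can use $K=O(\alpha Bn)$. The very first Move can use $K=n$. The network is thus simulated for time $\tilde O(n+1/\delta)=\tilde O(n)$, at rate at most $n+2F(x)/\delta$. By (13), this takes expected time $\tilde O(n^2\delta^{-2/3})$.
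- Evaluating (4) takes time $O(n(1+\sum_UX_u))$. By (12) and (13), all evaluations together take expected time $\tilde O(\delta^{-1}\cdot n^2\delta^{1/3})=\tilde O(n^2\delta^{-2/3})$.

Summing over the stages gives $\tilde O(n^{8/3})$.

*The output.* Round $w-x$ up to multiples of $1/n$. An optimal assignment and optimal dual variables can then be found in time $\tilde O(n^{5/2})$ [17], and the negatives of these dual variables satisfy (6). By (2), (6) and (8),
$$
\Psi(W^r)\le F(x)+1,\qquad|W^r|\le2nF(x).
$$
The final lowering ensures $\Lambda_{\max}\le n$. It does not increase $Z$, and it reduces $\sum_ir_i$ by at most $\sum_i\Lambda_i/n\le4F(x)$. Hence $\Psi\le5F(x)+1$ at the output. The bounds in expectation follow from (13). The polynomial bound follows from $F\le2n^2e^B+nB$ on $\mathcal Y$. ∎

#### 2) Proof of Proposition 3

The empty matching has probability $1/Z\ge(1+n)^{-n}$. So the first Move can use $K=n\ln(1+n)$, and it takes expected time $\tilde O(n(n+|\lambda|))$.

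We claim that $h_i\ge1/(200n)$ throughout. This holds initially by Lemma 1(iii). Every update has $\eta\le1/9$. If $r_i$ is lowered, then $h_i$ does not decrease, by Lemma 2(i). If $r_i$ is raised, then $h_i\ge1/(110n)$ before the update, and so $h_i\ge e^{-2/9}/(110n)>1/(200n)$ after it. This proves the claim.

By (3) it follows that
$$
\Lambda_ih_i\le200n,\qquad\Lambda_{\max}\le(200n)^2,\qquad R=O(n^2).
$$

Consider an update, and put $H=\sum_ih_i$. Then $H\ge0.8$ and $1/11\le\eta H\le1/9$. The lowered nodes have total idle probability at most $2n/(90n)=1/45$. By Lemma 2(ii), the change in $\Psi$ is at most
$$
-\eta\big(H-\tfrac2{45}\big)+e^{2\eta}\eta^2H\le-0.8\,\eta H\le-\tfrac1{14}.
$$
Since $\Psi\ge0$, this bounds the number of updates. By Lemma 2(iii), each Move can use $K=1$. An iteration, including the rebuilding of the rate tables, therefore takes expected time $\tilde O(n^2)$.

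On stopping, $H\le1$, so $D\le1/2$. By Markov's inequality, the matching is perfect with probability at least $1/2$. ∎

#### 3) Proof of Proposition 4

Initially $\Lambda_{\max}\le8s_0^2$ and $\Psi\le\ln2$. Each set $S$ satisfies the assumptions of Lemma 3. By induction, $\Lambda_{\max}\le8s^2$ and $\Psi=O(n/s)$ throughout the rounds $s=s_0,\dots,1$. By Lemma 1(ii),
$$
R\le n+8s^2(1+2\Psi)=O(ns).
$$
In the additional rounds, $S$ contains all nodes and $\Lambda_{\max}\le2$, so again $R=O(ns)$. Each of them divides all rates by 64. At the end $|\lambda|\le\varepsilon/10$, and so $1\le Z\le e^{\varepsilon/10}$.

*Accuracy.* In a given round put $\varphi(t)=\Psi(\lambda^{t\rho})$. By Lemma 2(ii), $\varphi''=O(n/s)$ on $[0,2]$. By (2), the value recorded in step $j$ satisfies
$$
\mathbb EY=e^{\varphi(\frac{j+1}k)-\varphi(\frac jk)},\qquad
\frac{\mathbb EY^2}{(\mathbb EY)^2}=e^{\varphi(\frac{j+2}k)-2\varphi(\frac{j+1}k)+\varphi(\frac jk)}\le e^{O(n/(sk^2))}.
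$$
The sets $S$ are chosen using separate copies, so given these sets the recorded values are independent. Their product has mean $e^{\Psi_{\rm end}-\Psi_{\rm start}}$. Its relative variance is at most $\varepsilon^2/500$ if the constant in $k$ is large enough.

Similarly, $\hat\theta$ has mean $e^{-\Psi_{\rm start}}\ge1/2$ and relative variance at most $\varepsilon^2/500$. By Chebyshev's inequality, both quantities are within a factor $1\pm\varepsilon/5$ of their means with probability at least $9/10$. The claimed accuracy now follows from
$$
\operatorname{per}W=e^{-\sum_ir_i}\,Z(W^r)\,e^{-\Psi_{\rm end}} .
$$

*Running time.* Computing $\hat\theta$ takes expected time $\tilde O(n^2/\varepsilon^2)$. At the start of a round we build two tables per node, one for its neighbours in $S$ and one for the others. During the round each table only changes by a scalar factor, so a step updates all rates in time $O(n)$. By Lemma 2(iii), Move can use $K=O(n/(sk^2))=O(1)$. A round thus takes expected time $\tilde O(n^2+kns)=\tilde O(n^2/\varepsilon^2)$, and there are $J=O(\ln(2n/\varepsilon))$ rounds. ∎

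#### 4) Proof of Theorems 1 and 2

For Theorem 2, let $E$ be the support of $W$. We first test for a perfect matching in time $\tilde O(n^{5/2})$ [17], and return 0 if there is none.

By Propositions 2 and 3, the number of operations in the ideal run is bounded by a fixed polynomial in $2n/\varepsilon$. We can therefore choose $\zeta$ such that the real and ideal runs agree with probability at least $19/20$. We abort the algorithm when it exceeds 20 times the bound on the expected time of the ideal run. In the ideal run this has probability at most $1/20$.

Propositions 2 and 3 now give Theorem 1, and adding Proposition 4 gives Theorem 2. ∎

## IV. Conclusion

We have shown that a bipartite product-form network with a perfect matching can be tuned to be saturated half of the time in subcubic time, with rates of optimal worst-case order. The permanent is then obtained by gradually undoing the tuning. With preemption, observation periods of logarithmic length suffice, although the rates grow with $n$.

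For fixed accuracy, the estimation phase takes nearly linear time in the size of a dense matrix. The remaining bottleneck is thus the problem posed in [1], that of finding the parameters. We do not know whether the exponent $8/3$ can be reduced to 2. Future work may also consider a distributed replacement for Phase 1, and non-bipartite graphs, where the correlation inequalities of Lemma 1 fail.

## Appendix

### A. Proof of Lemma 4

We allow any bipartite graph with at most $n$ nodes per side, with or without a perfect matching. The network is irreducible, because every state communicates with the empty matching. Inner products are taken in $L^2(\pi_\lambda)$.

*1) The gradient.* Fix $v\in V$ and a matching $N$ of $G-v$. The states that agree with $N$ away from $v$ are $N+iv$ for $i\in I_v(N)$, where $N+0v=N$. The network jumps from $N+iv$ to $N+jv$ at rate $\lambda_{jv}$. Let $-\mathcal L_v$ generate these jumps, so that $\mathcal L=\sum_v\mathcal L_v$. For a function $f$ of the state, put
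$$
a_{v,N,\{i,j\}}=\frac{\lambda(N)}Z\lambda_{iv}\lambda_{jv}\big(f(N+iv)-f(N+jv)\big)^2 .
$$
Summing over $v$, $N$ and unordered pairs of distinct options gives
$$
\langle f,\mathcal Lf\rangle=\sum a_{v,N,\{i,j\}},\qquad \sum_v\|\mathcal L_vf\|^2=\sum\sigma_v(N)\,a_{v,N,\{i,j\}}. \tag{14}
$$
The second identity holds because $\mathcal L_v^2=\sigma_v\mathcal L_v$.

For each $v$ and $\{i,j\}$, with a fixed order of $i$ and $j$, regard $f(N+iv)-f(N+jv)$ as a function on the matchings $N$ of $G-v-i-j$. Deleting the symbol $0$ has no effect on the graph. Give $N$ the weight $\lambda(N)\lambda_{iv}\lambda_{jv}/Z$. These functions, at most $n^3$ in number, form a vector $\nabla f$ with $\|\nabla f\|^2=\langle f,\mathcal Lf\rangle$. Let $\tilde{\mathcal L}$ be the direct sum of the operators $\mathcal L$ of the corresponding subgraphs.

*2) A Bochner inequality.* For an idle node $u\in U$, let $M^{uv}$ be the state after $u$ activates $uv$. Put $d_{uv}=\lambda_{uv}(f(M)-f(M^{uv}))$ and $d_u=\sum_vd_{uv}$. We claim that
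$$
\|\mathcal Lf\|^2\ge\|\nabla f\|^2+\langle\nabla f,\tilde{\mathcal L}\nabla f\rangle+\sum_{u\in U}\mathbb E[X_ud_u^2]. \tag{15}
$$

For $v\ne v'$, expand $\langle\mathcal L_vf,\mathcal L_{v'}f\rangle$ as a sum over a state, a jump at $v$, and a jump at $v'$. Unless both jumps use the same idle node of $U$, they commute. They then span a square of four states, in which $v$ takes an option in $\{i,j\}$ and $v'$ takes one in $\{k,l\}$.

Let $N'$ be the rest of the matching. At all four corners the coefficient is $\lambda(N')\lambda_{iv}\lambda_{jv}\lambda_{kv'}\lambda_{lv'}/Z$. Writing $f_{ik}$ for the value of $f$ at a corner, the four products of differences add up to
$$
(f_{ik}-f_{jk}-f_{il}+f_{jl})^2 .
$$
Summing over all squares and all ordered pairs $(v,v')$ gives $\langle\nabla f,\tilde{\mathcal L}\nabla f\rangle$, by (14) applied to the subgraphs.

The remaining terms add up to
$$
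\sum_u\mathbb E\Big[X_u\sum_{v\ne v'}d_{uv}d_{uv'}\Big]=\sum_u\mathbb E[X_ud_u^2]-\sum_{u,v}\mathbb E[X_ud_{uv}^2].
$$
The last sum equals
$$
\sum\big(\lambda_{iv}\mathbf 1[i\ne0]+\lambda_{jv}\mathbf 1[j\ne0]\big)a_{v,N,\{i,j\}}\le\sum(\sigma_v(N)-1)\,a_{v,N,\{i,j\}} .
$$
Adding the diagonal terms from (14) proves (15).

*3) Proof of (i).* Let $\mu_1\le\mu_2\le\cdots$ be the nonzero eigenvalues of $\mathcal L$, and let $0\le\tilde\mu_1\le\tilde\mu_2\le\cdots$ be all eigenvalues of $\tilde{\mathcal L}$. On the span of the eigenfunctions for $\mu_1,\dots,\mu_k$, the map $\nabla$ is injective and $\|\mathcal Lf\|^2\le\mu_k\|\nabla f\|^2$. By (15) and the min-max principle, $\mu_k\ge1+\tilde\mu_k$. Hence $\mu_1\ge1$ and
$$
\operatorname{tr}e^{-t\mathcal L}\le1+e^{-t}\operatorname{tr}e^{-t\tilde{\mathcal L}} .
$$
Let $n^3e^{-t}\le1/2$. Induction on $|V|$ shows that $\operatorname{tr}e^{-t\mathcal L}\le2$ for every subgraph. The last display then gives the stated bound.

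*4) Proof of (ii).* Write $h=h_u$, and let $f$ solve $\mathcal Lf=X_u-h$. The only jumps that make $u$ busy are its own activations. So by reversibility,
$$
\mathbb E[X_ud_u]=\langle X_u,\mathcal Lf\rangle=h(1-h).
$$
Cauchy–Schwarz gives $\mathbb E[X_ud_u^2]\ge h(1-h)^2$. By (15),
$$
\langle f,\mathcal Lf\rangle\le h(1-h)-h(1-h)^2\le h^2 .
$$
The autocovariance of $X_u$ is nonnegative, again by reversibility, and its integral over $[0,\infty)$ is $\langle f,\mathcal Lf\rangle$. The time average over $[0,T]$ therefore has variance at most $2h^2/T$.

*5) Proof of (iii).* Take $f=\sum_{e\in M}b_e$ and put $b_{0v}=0$. For fixed $v$ and $N$,
$$
\sum_{\{i,j\}}\lambda_{iv}\lambda_{jv}(b_{iv}-b_{jv})^2\le\sigma_v(N)\sum_u\lambda_{uv}b_{uv}^2 .
$$
Since $\sum_N\lambda(N)\sigma_v(N)=Z$, part (i) and (14) give $\operatorname{Var}f\le\langle f,\mathcal Lf\rangle\le\|b\|_\lambda^2$. ∎

### B. Proof of Lemma 5

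We use the following result of [18]. A minimum-cost flow in a graph with $\ell$ arcs, and with integer demands, capacities and costs of absolute value at most $N$, can be computed exactly in time $\ell^{1+o(1)}\log^2N$ with high probability. The reduction to linear costs is in the spirit of [19].

*1) Duality.* Put
$$
\mathcal H(y,P)=\langle g,y\rangle+\langle w-y,P\rangle+4\alpha\|y-z\|_\lambda^2,
$$
so that (5) minimizes $\max_{P\in\mathcal P}\mathcal H(y,P)$. We have $\min_{y\in\mathcal Y}\mathcal H(y,P)=-\sum_ec_e(P_e)$, where
$$
c_e(t)=\max_{|y|\le B}\big\{(t-g_e)y-4\alpha\lambda_e(y-z_e)^2\big\}-w_et .
$$
The function $c_e$ is explicit, convex and $(B+\omega)$-Lipschitz, and the minimizer $y(P)\in\mathcal Y$ is explicit as well.

Suppose that $P$ minimizes $\sum_ec_e(P_e)$ over $\mathcal P$ up to an error $\beta$. By strong convexity and the minimax theorem,
$$
4\alpha\|y(P)-z^+\|_\lambda^2\le\mathcal H(z^+,P)-\mathcal H(y(P),P)\le\beta .
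$$
Since $\alpha\lambda_e$ is at least an inverse polynomial in $n$, it suffices to reach an inverse polynomial $\beta$.

*2) Discretization.* Let $k$ be a power of two that is a large polynomial in $n\omega$, and call the multiples of $1/k$ in $[0,1]$ grid points. Interpolate $c_e$ linearly between grid points and round its slopes down to multiples of $1/k$, keeping the value at 0. This preserves convexity and changes the objective by $O(n^2(B+\omega)/k)$. Call the new functions $\bar c_e$. By the integrality of network flows, $\sum_e\bar c_e(P_e)$ has a minimizer $P^*$ on the grid.

*3) Halving the error.* Given a grid matrix $P\in\mathcal P$, let $\hat c_e$ interpolate $\bar c_e$ at $P_e$ and at those points $P_e\pm2^j/k$, $j\ge0$, that lie in $[0,1]$. Its domain is the interval spanned by these points, and $\hat c_e\ge\bar c_e$ there.

Some interpolation point lies between $(P_e+P_e^*)/2$ and $P_e^*$. By convexity,
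$$
\hat c_e\big(\tfrac12(P_e+P_e^*)\big)\le\tfrac12\big(\bar c_e(P_e)+\bar c_e(P_e^*)\big).
$$
Minimizing $\sum_e\hat c_e$ over $\mathcal P$ therefore at least halves the error. This is a minimum-cost flow problem with $O(n^2\log k)$ arcs, whose capacities are multiples of $1/k$ and whose costs are multiples of $1/k^2$. It has an optimal solution on the grid.

Starting from any perfect matching, the error is at most a polynomial in $n\omega$. Hence $O(\ln(n\omega))$ flow computations suffice. ∎
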